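# Optimal stopping for Lévy processes with completely monotone jumps: one-sided models give every threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm of value $V=ve^X$, where $X$ is a Lévy process with finite growth rate $\mu=\ln\mathbb Ee^{X_1}$, earns an affine function of $V$ until it is stopped. We ask whether two-sided jumps give optimal thresholds, as functions of the discount rate, that one-sided jumps cannot give. When $X$ has completely monotone jumps, they do not. If $\mu\ge0$, exactly one Lévy process without positive jumps has the same growth rate as $X$ and the same threshold at every admissible discount rate. If $\mu\le0$, exactly one process without negative jumps does. This process again has completely monotone jumps, and we compute it for two families of jump-diffusions. Examples show that the sign condition cannot be dropped, nor can complete monotonicity on either side. We also show that an integrable Lévy process with completely monotone jumps and non-negative mean has, at all times, the same expected supremum as a Lévy process without positive jumps.

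Keywords: Lévy processes, optimal threshold, completely monotone jumps, spectrally negative processes, Wiener–Hopf factorization.

## 1 Introduction

This paper concerns the optimal threshold of a stopping problem for an exponential Lévy process, regarded as a function of the discount rate. We determine which functions occur when the jumps are completely monotone.

Let $V=ve^X$, where $v>0$ and $X$ is a Lévy process with $\mu=\ln\mathbb Ee^{X_1}<\infty$. For $\alpha,c>0$ and $r>\max(\mu,0)$, consider
$$\sup_\tau\ \mathbb E\int_0^\tau e^{-rs}(\alpha V_s-c)\,ds. \tag{1}$$
It is optimal to stop as soon as $V$ is at or below a level $B_c(r)$. Dorobantu [4] computes this level model by model. For the double exponential jump-diffusion, her formula involves two roots of a quartic. For a spectrally negative process it is
$$B_c(r)=\frac c\alpha\,\frac{\Phi(r)-1}{\Phi(r)}, \tag{2}$$
where $\Phi$ is the inverse of the Laplace exponent. The law of $X$ is not tied to $r$ in (1), so each model gives a whole curve $r\mapsto B_c(r)$. Is the first formula a special case of the second, for a suitable spectrally negative process that does not depend on $r$?

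Theorem 3.6 shows that it is when $\mu\ge0$, and that the same holds for every process with completely monotone jumps and $\mu\geq 0$. When $\mu\le0$, a spectrally positive process plays this role (Theorem 3.7). The class includes the double exponential, variance gamma, CGMY and normal inverse Gaussian models, whenever $\mathbb Ee^{X_1}<\infty$. There is only one candidate for the Laplace exponent, obtained by solving (2) for $r$. The difficulty is to prove that it is the exponent of a process. For hyperexponential jumps we continue the threshold through the negative real axis and count the solutions of the continued equation. We then pass to the limit, using an invariant of the construction to exclude killing.

Problems of type (1) were introduced as models of default by Leland [14] and Duffie and Lando [5], and by Hilberink and Rogers [8] in the presence of jumps. Mordecki [17] expressed the threshold of the associated American put through a Wiener–Hopf factor. Kou and Wang [9, 10] and Lewis and Mordecki [16] made such factors explicit. Inverse problems for perpetual options were solved by Alfonsi and Jourdain [1] and Ekström and Hobson [6], who recover a diffusion by varying the strike.

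Kwaśnicki [12] proved the conjecture of Chaumont and Doney [3] that a random walk which can move upwards is determined by its upward space-time Wiener–Hopf factor. The threshold retains such a factor at only one value of the space variable. The closest earlier work is Kwaśnicki's fluctuation theory [11, 13] for the processes with completely monotone jumps introduced by Rogers [21]. It implies that $B_c(\mu+\cdot)$ is a complete Bernstein function when $\mu\ge0$. Corollary 3.8 replaces this necessary condition by one that is necessary and sufficient. The set through which we continue the threshold is the image of the *spine* of [11]. When $\mu=0$, put–call duality [7] gives an elementary pair of processes with the same threshold, but it only exchanges the two sides of the jumps. To our knowledge, the possibility of removing one side has not been observed.

Section 2 sets up the problem and Section 3 proves the main results. Section 4 treats three examples, two of which show that the hypotheses are needed. Section 5 gives a version without exponential moments. The classical results that we use are stated in Section 6.

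## 2 Optimal stopping problem

Let $X$ be a real Lévy process, without killing, with $X_0=0$ and Gaussian coefficient $\sigma\ge0$. Write $\overline X_t$ and $\underline X_t$ for its supremum and infimum on $[0,t]$, and $e_r$ for an independent exponential time of parameter $r$. We call $X$ *spectrally negative* if it has no positive jumps and *spectrally positive* if it has no negative jumps. Monotone paths are allowed. Processes with the same law are identified.

**Assumption 2.1.** $\mathbb Ee^{X_1}<\infty$.

Then $\mathbb Ee^{zX_t}=e^{t\psi(z)}$ for $0\le\operatorname{Re}z\le1$. We call $\mu=\psi(1)$ the *growth rate*.

**Assumption 2.2.** $r>\max(\mu,0)$. Such a rate is called *admissible*.

Put $K=c(r-\mu)/(\alpha r)$. By the strong Markov property, as in [4], the expectation in (1) equals
$$\frac{\alpha}{r-\mu}\Big(v-K+\mathbb E\big[e^{-r\tau}(K-V_\tau)\mathbf 1_{\tau<\infty}\big]\Big).$$
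The optimal time for the put in Theorem 6.1 stops only where $V\le K$, so it is optimal here too. The threshold is therefore
$$B_c(r)=\frac c\alpha\,\beta(r),\qquad \beta(r)=\frac{r-\mu}{r}\,\mathbb Ee^{\underline X_{e_r}}.$$
We call $\beta$ the *threshold function* of $X$, and we put $C(t)=\mathbb E(e^{X_t}-1)^+$.

**Lemma 2.3.** *For admissible $r$,*
$$\beta(r)=\frac1{\mathbb Ee^{\overline X_{e_r}}}=\exp\Big(-\int_0^\infty e^{-rt}C(t)\frac{dt}t\Big), \tag{3}$$
$$\ln\beta(r)=\ln(r-\mu)-\frac1{2\pi}\int_{\mathbb R}\ln\big|r-\psi(\tfrac12+i\xi)\big|\,\frac{d\xi}{\frac14+\xi^2}. \tag{4}$$
*If $\mu\ge0$ and $X\not\equiv0$, then $\beta$ is an increasing homeomorphism from $(\mu,\infty)$ onto $(0,1)$.*

*Proof.* Formula (4) is of Baxter–Donsker type [2]. As in [15], the Fourier representation of $\min(1,e^x)=e^{x/2}e^{-|x|/2}$ gives
$$C(t)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{\mu t}-e^{t\psi(1/2+i\xi)}}{\frac14+\xi^2}\,d\xi. \tag{5}$$
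On this line $\operatorname{Re}\psi\le\psi(\frac12)\le\mu/2$ and $|\psi|=O(1+\xi^2)$. So the numerator has modulus at most $e^{t\max(\mu,0)}\min(2,\mathrm{const}\cdot t(1+\xi^2))$. Fubini's theorem and Frullani's integral show that the integral in (3) is finite and equals minus the right side of (4). Now apply Theorem 6.2 to $X$ and to $-X$, using $\mathbb E(1-e^{X_t})^+=C(t)+1-e^{\mu t}$. This gives (3).

If $\mu\ge0$ and $X\not\equiv0$, then $C$ is positive and non-decreasing on $(0,\infty)$. Hence $\beta$ is continuous and strictly increasing, and $\beta(\infty)=1$. Finally $\beta(\mu+)=0$. This follows from (3) if $\mu=0$, and from $\beta\le1-\mu/r$ if $\mu>0$. $\square$

**Definition 2.4.** Two Lévy processes satisfying Assumption 2.1 are *equivalent* if they have the same growth rate and the same threshold function.

**Lemma 2.5.** *Two processes with the same growth rate are equivalent if and only if they share one, and then all, of the functions*
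$$t\mapsto C(t),\qquad t\mapsto\mathbb Ee^{\overline X_t},\qquad t\mapsto\mathbb Ee^{\underline X_t}.$$
*Equivalent processes have the same Gaussian coefficient.*

*Proof.* The first claim follows from (3), the definition of $\beta$ and uniqueness of Laplace transforms. For the second, replace $\xi$ by $\xi/\sqrt t$ in (5). Since $\psi(\frac12+i\xi)/\xi^2\to-\sigma^2/2$ as $|\xi|\to\infty$, dominated convergence gives the well-known limit $C(t)/\sqrt t\to\sigma/\sqrt{2\pi}$ as $t\downarrow0$ (compare [18]). $\square$

**Notation 2.6.** If $\mu\ge0$ and $X\not\equiv0$, put
$$\tilde\psi(z)=\beta^{-1}(1-1/z),\qquad z>1.$$

By (3) and Theorem 6.2, a spectrally negative process with growth rate $\mu$ is equivalent to such an $X$ if and only if its Laplace exponent equals $\tilde\psi$ on $(1,\infty)$. So there is at most one.

**Definition 2.7.** The process $X$ has *completely monotone jumps* if its Lévy measure has a density $\pi$ such that $\pi(x)$ and $\pi(-x)$ are completely monotone functions of $x>0$. The class $\mathcal M$ consists of these processes that satisfy Assumption 2.1.

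By Bernstein's theorem, such a Lévy measure is a mixture, with a measure $\lambda(du)$, of the laws of the variables $ue_1$, $u\neq0$. Assumption 2.1 forces $u<1$. We use the identity
$$\frac{uz}{1-uz}-\frac{uz}{1-u}=\frac{u^2}{1-u}\,\frac{z(z-1)}{1-uz}$$
and put $\rho(du)=\frac{\sigma^2}2\delta_0(du)+\frac{u^2}{1-u}\lambda(du)$. Then $X\in\mathcal M$ if and only if
$$\psi(z)=\mu z+z(z-1)k(z),\qquad k(z)=\int_{(-\infty,1)}\frac{\rho(du)}{1-uz},\qquad\int\frac{\rho(du)}{1+|u|}<\infty, \tag{6}$$
for $0<\operatorname{Re}z<1$, with $\rho$ a positive measure. The process is spectrally negative if and only if $\rho$ is carried by $(-\infty,0]$. This means exactly that $k$ is a Stieltjes function (Section 6.2) with $zk(z)\to0$ as $z\downarrow0$.

**Remark 2.8.** The *dual* $X^*$ of $X$ has exponent $\psi^*(z)=\psi(1-z)-\mu$; see [7]. It is $-X$ under the measure with density $e^{X_t-\mu t}$. We have $X^{**}=X$, $\mu^*=-\mu$ and
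$$C^*(t)=e^{-\mu t}(C(t)+1)-1.$$
Thus duality preserves equivalence. It exchanges spectrally negative and spectrally positive processes. It also preserves $\mathcal M$, since $\pi^*(x)=e^{-x}\pi(-x)$ and the mixture above involves only $u<1$.

## 3 Optimal threshold

We show that $\tilde\psi$ has the form (6), with $\rho$ carried by $(-\infty,0]$. Most of the work is done for rational exponents, in five lemmas.

### 3.1 Hyperexponential jumps

In this subsection $X$ is a compound Poisson process without drift and $\mu>0$. Its jump law is a finite mixture of laws of variables $ue_1$, with both signs of $u$ present.

Let $\mathbb H^\pm$ be the open upper and lower half-planes, and let $\operatorname{Log}$ and $\operatorname{Arg}$ denote principal values. The change of variable $w=1-1/z$ preserves $\mathbb H^\pm$ and maps $(0,1]$ increasingly onto $(-\infty,0]$. It gives $\psi(z)=R(w)$, where
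$$R(w)=\sum_{j=1}^n\frac{a_j}{p_j-w}+\sum_{l=1}^m\frac{b_l}{w-q_l},$$
with $n,m\ge1$, $a_j,b_l>0$ and $0<p_1<\dots<p_n<1<q_1<\dots<q_m$. Note that $R(0)=\mu$ and $R(\infty)=0$. Put $P=p_1\cdots p_n$.

The *roots at $r$* are the $n+m$ solutions of $R(w)=r$ on the Riemann sphere, counted with multiplicity. They depend continuously on $r$. We call a root *exceptional* if it is not in $(0,\infty)$.

**Lemma 3.1.**

1. *If $r$ is not real, then $n$ roots $w_1,\dots,w_n$ lie in the half-plane containing $r$, and $m$ roots $\hat w_1,\dots,\hat w_m$ lie in the other one.*
2. *The set $\Gamma$ of real $r$ at which some root is in $\mathbb H^+$ is an open subset of $(-\infty,0)$.*

*Now let $r\to r_0\in\mathbb R\cup\{\infty\}$ along a sequence in one half-plane, on which all the $w_j$ and $\hat w_l$ converge.*

3. *At most one $w_j$ and at most one $\hat w_l$ has an exceptional limit. If there are two exceptional roots at $r_0$, the other roots are simple and there is one in each interval $(p_{j-1},p_j)$, $2\le j\le n$, and $(q_{l-1},q_l)$, $2\le l\le m$. In that case the roots in the intervals $(p_{j-1},p_j)$ are the positive limits of the $w_j$.*
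4. *If $0\le r_0\le\mu$, some $w_j$ has an exceptional limit. If some $\hat w_l$ has a negative limit, then $r_0<0$.*

*Proof.* (1) No root is real when $r$ is not real, so the number of roots in $\mathbb H^+$ is constant for $r$ in each half-plane. As $r\to\infty$, the roots are $p_j-a_j/r+O(r^{-2})$ and $q_l+b_l/r+O(r^{-2})$. Take $r$ purely imaginary.

(2) The function
$$(1-w)R(w)=\sum_j a_j-\sum_l b_l+\sum_j\frac{a_j(1-p_j)}{p_j-w}+\sum_l\frac{b_l(q_l-1)}{q_l-w}$$
has positive imaginary part on $\mathbb H^+$. If $R(w)=r$ is real, this imaginary part is $-r\operatorname{Im}w$, so $r<0$. Openness follows from continuity of the roots.

(3) At $r_0=\infty$ no root is exceptional. Let $r_0$ be real. The function $R$ goes from $-\infty$ to $+\infty$ on each $(p_{j-1},p_j)$, and from $+\infty$ to $-\infty$ on each $(q_{l-1},q_l)$. This gives $n+m-2$ positive roots, so at most two roots are exceptional. If there are two, each interval contains exactly one root, which is simple.

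A simple real root is a limit of some $w_j$ if $R'>0$ there, and of some $\hat w_l$ if $R'<0$. The intervals therefore account for $n-1$ of the $w_j$ and $m-1$ of the $\hat w_l$. One of each remains.

(4) The function $\psi$ is strictly convex near $[0,1]$, and $\psi(0)=0<\psi(1)$. For $0\le r_0\le\mu$, let $z_0$ be the largest solution of $\psi(z)=r_0$ in $[0,1]$. Either $\psi'(z_0)>0$, or $z_0$ is a double solution and (3) applies. In both cases some $w_j$ tends to the exceptional root $1-1/z_0$.

If $\hat w_l\to1-1/z_0$ with $0<z_0<1$, then $\psi'(z_0)\le0$. Hence $r_0=\psi(z_0)<0$. $\square$

Define
$$L(r)=\sum_j\operatorname{Log}w_j-\ln P\qquad(r\in\mathbb H^+),$$
$$L_{jl}(r)=\operatorname{Log}\hat w_l+\sum_{i\ne j}\operatorname{Log}w_i-\ln P\qquad(r\in\mathbb H^-).$$
By symmetry in the roots, $L$ is holomorphic on $\mathbb H^+$, and $F_\zeta=\prod_{j,l}(L_{jl}-\zeta)$ is holomorphic on $\mathbb H^-$ for each $\zeta\in\mathbb C$. For $r\in\mathbb H^-$ all $\operatorname{Arg}w_i$ are negative, so
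$$\operatorname{Im}L_{jl}\le\operatorname{Arg}\hat w_l<\pi. \tag{7}$$
We will also use the following fact. A root tends to $0$ only if $r\to\mu$, and to $\infty$ only if $r\to0$. Since $\mu\ne0$,

(∗) *if $r$ and the roots converge, and a product of some of the roots has a finite non-zero limit, then each factor has a finite non-zero limit.*

**Lemma 3.2.** *We have $0<\operatorname{Im}L<\pi$ on $\mathbb H^+$. The function $e^L$ extends holomorphically to a neighbourhood of $[\mu,\infty)$. On this half-line it is real with positive derivative. It vanishes at $\mu$ and equals $\beta$ on $(\mu,\infty)$.*

*Proof.* The function $\operatorname{Im}L=\sum_j\operatorname{Arg}w_j$ is positive, bounded and harmonic. Its boundary cluster values are at most $\pi$ by Lemma 3.1(3), and it tends to $0$ at infinity. The maximum principle gives $\operatorname{Im}L<\pi$.

For $r\ge\mu$ there is one root in $[0,p_1)$, one in $(q_m,\infty)$, and one in each interval of Lemma 3.1(3). So all roots are simple. We have $R'>0$ at the $n$ roots in $[0,1)$; for the root $0$, this is because $\psi'(1)\ge\mu>0$. These $n$ roots therefore continue the $w_j$, and they increase with $r$.

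The line $\operatorname{Re}z=\frac12$ corresponds to the unit circle, with $|dw|=d\xi/(\frac14+\xi^2)$. Jensen's formula for $r-R$ turns (4) into $\beta(r)=w_1\cdots w_n/P$. (This product formula is classical [16].) $\square$

Let $S=\{\zeta:0<\operatorname{Im}\zeta<\pi\}$. The next lemma is the main step.

**Lemma 3.3.** *The function $L$ extends holomorphically across $\Gamma$. For $\zeta\in S$, call a* solution *any zero of $L-\zeta$ in $\mathbb H^+\cup\Gamma$ or of $F_\zeta$ in $\mathbb H^-$. For each $\zeta\in S$ there is exactly one solution, counted with multiplicity.*

*Proof. Step 1: crossing $\Gamma$.* At $r_0\in\Gamma$ the exceptional roots are a conjugate pair, and all roots are simple. On a small disc $U$ centred at $r_0$ they are holomorphic functions of $r$. Write $\omega\in\mathbb H^+$ and $\omega^*\in\mathbb H^-$ for the two that continue the conjugate pair. Write $y_2,\dots,y_n$ for those that continue the roots in the intervals $(p_{j-1},p_j)$.

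By Lemma 3.1(3), the $w_j$ are $\omega,y_2,\dots,y_n$ on $U\cap\mathbb H^+$, and $\omega^*,y_2,\dots,y_n$ on $U\cap\mathbb H^-$. So
$$\operatorname{Log}\omega+\sum_{j\ge2}\operatorname{Log}y_j-\ln P$$
extends $L$ to $U$. On $U\cap\mathbb H^-$ it equals the $L_{jl}$ for which $w_j=\omega^*$ and $\hat w_l=\omega$.

Every other $L_{jl}$ satisfies $\limsup_{r\to r_0}\operatorname{Im}L_{jl}\le0$. If $\hat w_l\ne\omega$, this follows from (7). If $\hat w_l=\omega$ and $w_j\neq\omega^*$, then $\operatorname{Im}L_{jl}\le\operatorname{Arg}\omega+\operatorname{Arg}\omega^*\to0$.

Thus, for $\zeta$ in a compact subset of $S$ and $U$ small enough, the solutions in $U$ are the zeros of the extended function $L-\zeta$, with the same multiplicities.

*Step 2: the number of solutions is constant.* Let $r\to r_0\in(\mathbb R\cup\{\infty\})\setminus\Gamma$ through non-real values. All roots at $r_0$ are real or infinite. If $L(r)$ or some $L_{jl}(r)$ has a finite limit along a subsequence, then (∗) shows that the imaginary part of this limit is a multiple of $\pi$. So the limit is not in $S$. Since $L$ is continuous on $\mathbb H^+\cup\Gamma$, the same conclusion holds when $r\to r_0$ through $\Gamma$.

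Hence, for $\zeta$ in a compact subset of $S$, all solutions lie in a compact subset of the open set $\mathbb H^+\cup\Gamma\cup\mathbb H^-$. In particular, neither $L-\zeta$ nor $F_\zeta$ vanishes identically. By Step 1, the solutions are locally the zeros of one function that is holomorphic in $(r,\zeta)$. Their number is therefore finite, and it is locally constant in $\zeta$ by Rouché's theorem. So it is constant on $S$.

*Step 3: the number is one.* Take $\zeta=-T+i\pi/2$ and let $T\to\infty$. At any solution, some root has modulus at most $(Pe^{-T})^{1/n}$. So all solutions tend to $\mu$, and for large $T$ none is in $\Gamma$.

As $r\to\mu$, every $\hat w_l$ has a positive limit, by the proof of Lemma 3.2. By (7), there is no solution in $\mathbb H^-$ for large $T$.

By Lemma 3.2, the equation $e^{L(r)}=ie^{-T}$ has exactly one solution near $\mu$. It is simple and lies in $\mathbb H^+$. Since $0<\operatorname{Im}L<\pi$, it satisfies $L(r)=\zeta$. $\square$

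For $x\in\mathbb H^+$, let $\tilde R(x)$ be the solution for $\zeta=\operatorname{Log}x$. By the implicit function theorem, $\tilde R$ is holomorphic. By Lemma 3.1(2), it takes its values in $\mathbb C\setminus[0,\infty)$.

By uniqueness, $\tilde R(e^{L(r)})=r$ for $r\in\mathbb H^+$. Lemma 3.2 then shows that $\tilde R$ extends holomorphically across $[0,1)$, with $\tilde R(0)=\mu$ and $\tilde R=\beta^{-1}$ on $(0,1)$. Thus $\tilde R(1-1/z)$ is the analytic continuation of $\tilde\psi(z)$, and we denote it by $\tilde\psi(z)$ as well.

**Lemma 3.4.** *We have $\tilde\psi(z)=\mu z+z(z-1)\tilde k(z)$, where $\tilde k$ is a Stieltjes function with $z\tilde k(z)\to0$ as $z\downarrow0$.*

*Proof.* Let $\theta(x)\in(0,2\pi)$ be the argument of $\tilde R(x)$. Put
$$h(x)=\theta(x)+\operatorname{Arg}(1-x),$$
which is a bounded harmonic function on $\mathbb H^+$. We show that its cluster values at each $x_0\in\mathbb R\setminus\{0,1\}$ lie in $[0,\pi]$.

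Since $\tilde R$ is not constant, it is non-real on a dense set. So it suffices to consider sequences $x\to x_0$ along which $r=\tilde R(x)$ stays in one half-plane. We may assume that $\theta(x)$ and the roots converge, that $r\to r_0$ on the sphere, and that the indices $j,l$ of the solution are fixed if $r\in\mathbb H^-$. By (∗), the $n$ roots whose product is $Px$ have finite non-zero limits.

*Case $0<x_0<1$.* Here $r\in\mathbb H^+$ and $r_0=\beta^{-1}(x_0)>0$. So $h\to0$.

*Case $x_0>1$.* Here $\operatorname{Arg}(1-x)\to-\pi$, so we need $\lim\theta\ge\pi$. This is clear if $r\in\mathbb H^-$. If $r\in\mathbb H^+$, then $\operatorname{Im}L(r)\to0$. So $r_0\in\mathbb R\cup\{\infty\}$ and all the $w_j$ have positive limits. Lemma 3.1(4) excludes $0\le r_0\le\mu$. If $\mu<r_0\le\infty$, then $x_0=\beta(r_0)\le1$, which is false. So $r_0<0$ and $\theta\to\pi$.

*Case $x_0<0$.* Here $\operatorname{Arg}(1-x)\to0$, so we need $\lim\theta\le\pi$. If $r\in\mathbb H^+$, this is clear. Moreover $\operatorname{Im}L(r)\to\pi$, so by Lemmas 3.2 and 3.1(3), one $w_j$ has a negative limit and the others have positive limits. If $r\in\mathbb H^-$, then $\operatorname{Im}L_{jl}(r)\to\pi$. So $\hat w_l$ has a negative limit and the $w_i$, $i\ne j$, have positive limits. Lemma 3.1(4) gives $r_0<0$, and $\theta\to\pi$. In both situations,

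(∗∗) *$Px_0$ is the product of one negative root at $r_0$ and of $n-1$ positive limits of the $w_j$. In particular, $r_0$ is real and finite.*

By Theorem 6.4, $0\le h\le\pi$ on $\mathbb H^+$. Since $1-x=1/z$, this says that $Q(z)=\tilde\psi(z)/z$ has non-negative imaginary part on $\mathbb H^+$.

The function $Q$ is holomorphic and real on $[1,\infty)$, with $Q(1)=\mu$. By (∗∗), its imaginary part tends to $0$ at each point of $(0,1)$. By reflection, $Q$ extends holomorphically across $(0,\infty)$. Lemma 6.5(2) shows that $\tilde k(z)=(Q(z)-\mu)/(z-1)$ is a Stieltjes function.

Finally, as $x\to\infty$ some root tends to $\infty$, so $\tilde R(x)\to0$. Hence $\tilde\psi(0+)=0$, that is, $z\tilde k(z)\to0$. $\square$

The condition $z\tilde k(z)\to0$ says that there is no killing. It is not automatically preserved under limits, so we need a quantitative form of it. Let $\Lambda$ be the measure $dz/(z(1-z))$ on $(0,1)$.

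**Lemma 3.5.** *For every $r_0<0$, we have $\Lambda\{\tilde\psi<r_0\}\le\Lambda\{\psi<r_0\}$.*

*Proof.* By Lemma 3.4, $\tilde\psi$ is a Laplace exponent, hence convex, with $\tilde\psi(0)=0<\tilde\psi(1)$. Suppose that the set on the left is not empty. It is then an interval with end points in $(0,1)$. These correspond to distinct points $x_1,x_2<0$ with $\tilde R(x_i)=r_0$.

By (∗∗), there is a negative root at $r_0$. Since $\psi(0)$ and $\psi(1)$ exceed $r_0$, there are exactly two, $y$ and $y'$, counted with multiplicity. By Lemma 3.1(3), the $n-1$ positive factors in (∗∗) are the same for $x_1$ and $x_2$. Thus $\{x_1,x_2\}=\{\gamma y,\gamma y'\}$ for some $\gamma>0$. In the variable $w$, the measure $\Lambda$ is $|dw/w|$. So both sets have measure $|\ln(y/y')|$. $\square$

### 3.2 Completely monotone jumps

**Theorem 3.6.** *Let $X\in\mathcal M$ with $\mu\ge0$. There is exactly one spectrally negative Lévy process $\tilde X$ equivalent to $X$. It belongs to $\mathcal M$ and has the same Gaussian coefficient as $X$. If $X\not\equiv0$, the threshold of $X$ is given for all $r>\mu$ by (2), where $\Phi$ is the inverse of the Laplace exponent of $\tilde X$.*

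*Proof.* If $X\equiv0$, then $\mu=0$ and $C\equiv0$, which force $\tilde X\equiv0$. Let $X\not\equiv0$. Uniqueness was noted after Notation 2.6, and Lemma 2.5 deals with the Gaussian coefficient. It remains to prove the conclusion of Lemma 3.4 for $X$.

*Step 1: approximation.* Choose $\mu_N>0$ with $\mu_N\to\mu$. Choose finitely supported measures $\rho_N$ on $(-\infty,0)\cup(0,1)$, charging both intervals, such that $\rho_N(du)/(1+|u|)\to\rho(du)/(1+|u|)$ weakly on $(-\infty,1)$. Through (6), these define compound Poisson processes with some drifts $d_N$.

If $d_N\ne0$, choose $u_N\in(-1,1)$ with the sign of $d_N$, so small that $d_Nu_N\to0$. Add to $\rho_N$ an atom of mass $d_Nu_N$ at $u_N$. This replaces the term $d_Nz$ by $d_N(1-u_N)z/(1-u_Nz)$.

We obtain processes as in Section 3.1. Their exponents satisfy $\psi_N\to\psi$ pointwise on $[0,1]$ and on the line $\operatorname{Re}z=\frac12$. On that line $|1-uz|\ge(1+|u|)/4$, so $|\psi_N|\le\mathrm{const}\cdot(1+\xi^2)$ uniformly in $N$. Also $|r-\psi_N|\ge r-\mu_N/2$ there. By (4) and dominated convergence, $\beta_N\to\beta$ pointwise on $(\mu,\infty)$.

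*Step 2: passage to the limit.* By Lemma 2.3, the inverse functions converge too, so $\tilde\psi_N\to\tilde\psi$ on $(1,\infty)$. By Lemmas 3.4 and 6.5(1), the functions $\tilde k_N$ converge on $(0,\infty)$ to a Stieltjes function $\tilde k$. Thus $\tilde\psi(z)=\mu z+z(z-1)\tilde k(z)$ for $z>1$. We use this formula to define $\tilde\psi$ on $(0,1]$, and $\tilde\psi_N\to\tilde\psi$ there as well.

*Step 3: no killing.* Suppose that $\kappa=\lim_{z\downarrow0}z\tilde k(z)$ is positive. Then $\tilde\psi(0+)=-\kappa$, so $\Lambda\{\tilde\psi<-\kappa/2\}=\infty$. Fatou's lemma and Lemma 3.5 give
$$\Lambda\{\psi_N<-\kappa/2\}\to\infty.$$
But the $\psi_N$ are convex and converge pointwise on $[0,1]$ to the continuous function $\psi$, so they converge uniformly. Since $\psi(0)=0$ and $\psi(1)\ge0$, the sets $\{\psi_N<-\kappa/2\}$ eventually lie in a fixed compact subset of $(0,1)$. This is a contradiction, so $\kappa=0$. $\square$

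**Theorem 3.7.** *Let $X\in\mathcal M$ with $\mu\le0$. There is exactly one spectrally positive Lévy process equivalent to $X$. It belongs to $\mathcal M$ and has the same Gaussian coefficient as $X$.*

*Proof.* Apply Theorem 3.6 to $X^*$ and use Remark 2.8. $\square$

We can now describe all the threshold functions of $\mathcal M$. The case $\mu<0$ reduces to the following one by duality.

**Corollary 3.8.** *Let $\mu\ge0$. A function $\beta:(\mu,\infty)\to(0,1)$ is the threshold function of a process of $\mathcal M$ with growth rate $\mu$ if and only if there is a Stieltjes function $k$, with $zk(z)\to0$ as $z\downarrow0$, such that*
$$r=\mu z+z(z-1)k(z)\quad\text{at}\quad z=\frac1{1-\beta(r)},\qquad\text{for all }r>\mu. \tag{8}$$
*In that case $\beta$ extends to an injective holomorphic map of $\mathbb H^+$ into itself.*

*Proof.* Necessity is Theorem 3.6. Sufficiency follows from (6) and Theorem 6.2. By (3) and Remark 2.8, $\beta(\mu+t)=\mathbb E\exp(\underline X^*_{e_t})$. So $\beta$ maps $\mathbb H^+$ into itself, by Theorem 6.3. The identity (8) extends to $r\in\mathbb H^+$ by analytic continuation, and it gives injectivity. $\square$

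For instance, $\frac12\big(\frac r{r+1}+\frac r{r+2}\big)$ is a complete Bernstein function increasing from $0$ to $1$, so it meets the necessary condition from [11] with $\mu=0$. It is two-to-one on $\mathbb H^+$, so no process of $\mathcal M$ with $\mu=0$ has this threshold function.

### 3.3 Application to Finance

In (1), $V$ is the asset value of a firm, $c$ is the coupon rate, and $B_c(r)$ is the level at which the shareholders default. Suppose that $X\in\mathcal M$. Then knowing the growth rate and the default level for all $\alpha$, $c$ and $r$ never suffices to conclude that $V$ jumps in both directions. If the firm grows on average, these data are fitted exactly by a model in which every jump is a loss.

Now read $V$ as a stock price under a pricing measure, with dividend yield $r-\mu$. By Lemma 2.5, the one-sided model also reproduces, at every maturity, the prices of the European call and put with strike $v$. It reproduces the prices of the lookback payoffs $\sup_{s\le t}V_s$ and $\inf_{s\le t}V_s$ as well.

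## 4 Examples

We take three models from [4], the last one perturbed. Throughout, $s=\sigma^2/2$.

### 4.1 Double exponential jump-diffusion process

Let $X$ be the model of Kou and Wang [9, 10], with jump intensity $a$. Its positive and negative jumps are exponential with parameters $\eta_1>1$ and $\eta_2>0$. It belongs to $\mathcal M$, so Theorem 3.6 or Theorem 3.7 applies for every choice of the parameters.

The answer has a short closed form when $X=X^*$. In that case $\eta_1=\eta$, $\eta_2=\eta-1$, $\mu=0$ and
$$\psi(z)=z(z-1)\Big(s+\frac a{\chi-z(z-1)}\Big),\qquad\chi=\eta(\eta-1). \tag{9}$$
Assume $\sigma>0$. Let $z_1,z_2>1$ be the positive roots of $\psi=r$, and put $w_i=1-1/z_i$ and $W=w_1w_2$. By [9] and (3), $\beta(r)=\eta W/(\eta-1)$.

The numbers $U_i=1/(z_i(z_i-1))=(1-w_i)^2/w_i$ satisfy
$$U_1+U_2=\frac1\chi+\frac{s\chi+a}{\chi r},\qquad U_1U_2=\frac s{\chi r}.$$
Direct expansion gives the identity
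$$\frac{(1-W)^2}W=U_1+U_2+\sqrt{U_1U_2}\,\frac{1+W}{\sqrt W}.$$
Put $z=1/(1-\beta(r))$ and $M=(2\eta-1)z+(\eta-1)^2$, and define $Z>0$ by $r=z(z-1)Z^2$. The identity becomes
$$MZ^2-\sqrt s\,(M-\chi)Z-(s\chi+a)=0.$$
Taking the positive root, we obtain the following result.

**Proposition 4.1.** *For $\sigma>0$, the spectrally negative process equivalent to (9) has Laplace exponent*
$$\tilde\psi(z)=s\,z(z-1)\left(\frac{M-\chi+\sqrt{(M+\chi)^2+4aM/s}}{2M}\right)^2,\qquad M=(2\eta-1)z+(\eta-1)^2.$$

### 4.2 Exponential jump-diffusion process

Let $\sigma>0$, and let $X$ have only positive jumps, exponential with parameter $\eta>1$ and of intensity $a>0$. With $A=a/(\eta-1)$, formula (6) holds with $k(z)=s+A/(\eta-z)$. The drift, and hence $\mu$, is arbitrary.

Let $y<0$ solve $\psi(y)=r$. Theorem 6.2, applied to $-X$, gives $\beta(r)=(r-\mu)y/(r(y-1))$. Substituting $r=\mu y+y(y-1)k(y)$, we find that $z=1/(1-\beta(r))$ satisfies
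$$z=1-y-\frac\mu{k(y)},\qquad\frac{r-\mu z}{z(z-1)}=k(y).$$
Write $\tilde k(z)$ for the last quantity. Eliminating $y$ gives
$$z+\eta-1=\frac A{\tilde k(z)-s}-\frac\mu{\tilde k(z)}, \tag{10}$$
and $\tilde k(z)\to s$ as $z\to\infty$.

Recall that the Marchenko–Pastur, or free Poisson, law with rate $\ell\ge0$ and jump size $b>0$ is
$$(1-\ell)^+\delta_0+\frac{\sqrt{\big(4\ell b^2-(x-b(1+\ell))^2\big)^+}}{2\pi bx}\,dx.$$
Its Cauchy transform $G$ is the solution, vanishing at infinity, of $\xi=1/G(\xi)+\ell b/(1-bG(\xi))$; see [19, Lecture 12].

**Proposition 4.2.**

1. *Let $\mu\ge0$. Let $\Xi$ have the Marchenko–Pastur law with rate $\mu/A$ and jump size $A/s$, and put $\Theta=\eta-1+\Xi$. The spectrally negative process equivalent to $X$ has Lévy density*
$$\tilde\pi(x)=A\,\mathbb E\big[\Theta(\Theta+1)e^{\Theta x}\big],\qquad x<0.$$
2. *If $\mu<-A-s(\eta-1)$, no spectrally negative Lévy process has the same threshold function as $X$ for all large $r$.*

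*Proof.* (1) With $\xi=1-\eta-z$ and $\tilde k=s-AG$, equation (10) is the equation for $G$. Hence $\tilde k(z)=s+A\,\mathbb E[1/(z+\Theta)]$. In (6), a term $1/(z+\gamma)$ of $k$ corresponds to the Lévy density $\gamma(\gamma+1)e^{\gamma x}$ on $x<0$.

(2) If such a process existed, its Laplace exponent would equal $\mu z+z(z-1)\tilde k(z)$ for large $z$. So $\tilde k$ would extend meromorphically to $\operatorname{Re}z>0$. With $x=z+\eta-1$, equation (10) gives
$$(2x\tilde k-sx-A+\mu)^2=(sx+A+\mu)^2-4A\mu.$$
The right side has two simple non-real zeros, with $\operatorname{Re}z=1-\eta-(A+\mu)/s>0$. It is therefore not the square of a meromorphic function in that half-plane. $\square$

So the sign condition in Theorem 3.6 cannot be dropped, and by duality neither can the one in Theorem 3.7. In this example the condition says that the rate of a free Poisson law is non-negative.

### 4.3 Poisson process with rare positive jumps

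Let $d=1-e^{-1}$ and $\psi_0(z)=dz+e^{-z}-1$. This is the exponent of a drift minus a Poisson process. For $\eta>1$ and $\delta,\sigma\geq0$, let $X^{\delta,\sigma}$ have exponent
$$\psi_0(z)+z(z-1)\Big(\frac{\sigma^2}2+\frac\delta{\eta-z}\Big).$$
Its growth rate is $0$. Its positive jumps are exponential, and its negative jumps have size $1$.

**Proposition 4.3.** *Fix $\eta$ large enough. For all sufficiently small $\delta>0$, and then for all sufficiently small $\sigma\ge0$, the process $X^{\delta,\sigma}$ is equivalent to no spectrally negative and no spectrally positive Lévy process.*

*Proof.* When $\mu=0$, every process is equivalent to its dual, by Remark 2.8. So it suffices to exclude spectrally negative processes.

*Step 1: a necessary condition.* Let $TF(z)=F(z+1)$ and $D=(1-T)^2(1-eT)^2$. The operator $D$ annihilates affine functions and sends $z^2$ to a positive constant. It multiplies $e^{-zy}$ by
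$$\varphi(y)=(1-e^{-y})^2(1-e^{1-y})^2\ge0.$$
So $D$ sends the Laplace exponent of any spectrally negative process to a completely monotone function. Also $D\psi_0=0$.

Let $\tilde\psi_\delta$ be the function of Notation 2.6 for $X^{\delta,0}$. We will show that $D\tilde\psi_\delta$ is not completely monotone on $(1,\infty)$ for small $\delta>0$. This suffices. Indeed, by (4), the corresponding function for $X^{\delta,\sigma}$ tends to $\tilde\psi_\delta$ as $\sigma\to0$, and pointwise limits of completely monotone functions are completely monotone.

*Step 2: the first variation.* For $0\le\delta\le d/2$, the drift of $X^{\delta,0}$ is at least $d/2$. So $|r-\psi|\ge\mathrm{const}\cdot(1+|\xi|)$ in (4), locally uniformly in $r>0$. We may therefore differentiate under the integral sign, and $\beta$ is $C^1$ in $(r,\delta)$.

By Rouché's theorem, $r-\psi_0$ has exactly one zero $\Phi$ in the right half-plane. Closing the contour to the right, we get for $\Phi>\eta$
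$$\partial_\delta\ln\beta(r)\big|_{\delta=0}=-\frac1{2\pi i}\int_{\operatorname{Re}z=1/2}\frac{dz}{(\eta-z)(r-\psi_0(z))}=\frac1{(\Phi-\eta)\psi_0'(\Phi)}-\frac1{r-\psi_0(\eta)}.$$
At $\delta=0$ we have $\beta=1-1/\Phi$ and $\tilde\psi_0=\psi_0$. Implicit differentiation gives, for $z>\eta$,
$$\partial_\delta\tilde\psi_\delta(z)\big|_{\delta=0}=z(z-1)H(z),\qquad H(z)=\frac d{dz}\ln\frac{\psi_0(z)-\psi_0(\eta)}{z-\eta}.$$
Suppose that $D\tilde\psi_\delta$ is completely monotone along a sequence $\delta\downarrow0$. Since $D\tilde\psi_0=0$, we may divide by $\delta$ and take the limit. Then $D[z(z-1)H]$ is completely monotone on $(\eta,\infty)$, so it is the Laplace transform of a positive measure.

*Step 3: the sign.* Put $\varepsilon=e^{-\eta}/d$ and $\eta'=\eta+\varepsilon$. Then $\psi_0(z)-\psi_0(\eta)=d\,(z-\eta')+e^{-z}$, so
$$H(z)=\frac1{z-\eta'}-\frac1{z-\eta}+\frac d{dz}\ln\Big(1+\frac{e^{-z}}{d\,(z-\eta')}\Big).$$
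Expand the logarithm for large $z$. Its $j$-th term is the Laplace transform of a function supported in $[j,\infty)$. Thus $H$ is the Laplace transform of a function $h$ which, on $(1,2)$, equals $e^{\eta'y}g(y)$ with
$$g(y)=1-e^{-\varepsilon y}-\varepsilon e^{-\varepsilon}y.$$
Hence $D[z(z-1)H]$ is the Laplace transform of the distribution $\varphi\cdot(h''-h')$.

We have $g(y)=\varepsilon^2(y-y^2/2)+O(\varepsilon^3)$ in $C^2[1,2]$. As $y\uparrow2$,
$$e^{-\eta'y}(h''-h')=\eta'(\eta'-1)g+(2\eta'-1)g'+g''\ \longrightarrow\ \varepsilon^2\big(-2\eta'+O(\eta^2\varepsilon)\big).$$
This limit is negative for large $\eta$. So the distribution is negative on an interval, which contradicts Step 2. $\square$

The process $X^{\delta,\sigma}$ has completely monotone positive jumps, and its dual has completely monotone negative jumps. So complete monotonicity on one side only is not enough, even when $\sigma>0$.

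## 5 Integrable processes. Case without exponential moment

A scaling limit of Theorem 3.6 gives a statement about $X$ itself. Assumption 2.1 is not made in this section.

**Theorem 5.1.** *Let $X$ have completely monotone jumps, with $\mathbb E|X_1|<\infty$ and $\mathbb EX_1\ge0$. There is exactly one spectrally negative Lévy process $Y$ such that*
$$\mathbb EY_t=\mathbb EX_t\quad\text{and}\quad\mathbb E|Y_t|=\mathbb E|X_t|\qquad\text{for all }t\ge0.$$
*It has completely monotone jumps, and $\mathbb E\overline Y_t=\mathbb E\overline X_t$ for all $t\ge0$.*

*Proof.* We may assume $X\not\equiv0$. By Theorem 6.2,
$$f(r):=\mathbb E\overline X_{e_r}=\int_0^\infty e^{-rt}\,\mathbb EX_t^+\,\frac{dt}t<\infty.$$
Since $\mathbb EX_t^+$ is positive and non-decreasing, $1/f$ is an increasing homeomorphism of $(0,\infty)$. Let $g$ be its inverse. By Theorem 6.2, a process $Y$ as in the statement must have Laplace exponent $g$. This proves uniqueness. We claim that $g(z)/z^2$ is a Stieltjes function.

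Suppose first that $\mathbb Ee^{\varepsilon X_1}<\infty$ for small $\varepsilon>0$. Then $\varepsilon X\in\mathcal M$. Its growth rate $\mu_\varepsilon$ is non-negative by Jensen's inequality, and $\mu_\varepsilon/\varepsilon\to\mathbb EX_1$. By (3) and dominated convergence, its threshold function satisfies $(1-\beta_\varepsilon(r))/\varepsilon\to f(r)$. By Theorem 3.6, the inverse of $\varepsilon/(1-\beta_\varepsilon)$ has the form
$$\frac{\mu_\varepsilon}\varepsilon\,z+z(z-\varepsilon)k_\varepsilon(z),$$
with $k_\varepsilon$ a Stieltjes function. These inverses converge to $g$, so Lemma 6.5(1) gives the claim.

In general, write $X=X^N+J^N$ with independent terms. Here $J^N$ is the compensated compound Poisson process formed by the part $u>N$ of the mixture $\lambda(du)$ of Section 2. The first case applies to $X^N$ for large $N$. We have $\mathbb E|J^N_t|\to0$, and $\mathbb E(X^N_t)^+\le\mathbb EX_t^+$ by Jensen's inequality. So the functions $f$ of the $X^N$ converge to that of $X$. Lemma 6.5(1) again gives the claim.

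Thus
$$g(z)=\kappa z+\int_{(-\infty,0]}\frac{z^2}{1-uz}\,\rho(du),$$
with $\kappa\ge0$ and $\int\rho(du)/(1+|u|)<\infty$. This is the exponent of an integrable spectrally negative process $Y$ with completely monotone jumps. Its mean is $\kappa$ and its mixing measure is $u^{-2}\rho(du)$.

By Theorem 6.2, $\mathbb E\overline Y_{e_r}=f(r)$. Uniqueness of Laplace transforms gives $\mathbb E\overline Y_t=\mathbb E\overline X_t$ and $\mathbb EY_t^+=\mathbb EX_t^+$. Divide the last identity by $t$ and let $t\to\infty$. The law of large numbers gives $\kappa=\mathbb EX_1$, and hence also $\mathbb E|Y_t|=\mathbb E|X_t|$. $\square$

**Conclusion**

For completely monotone jumps, the one-sided formulas for the threshold of problem (1) are the general ones. The sign of the growth rate tells which side of the jumps can always be removed. Outside this class the statement can fail. We have not characterized all the Lévy processes that are equivalent to a one-sided process.

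## 6 Appendix

### 6.1 Optimal stopping and fluctuation tools

**Theorem 6.1** (Mordecki [17]). *Let $X$ be a Lévy process, $V=ve^X$ and $K,r>0$. The time*
$$\inf\{t\ge0:V_t\le K\,\mathbb Ee^{\underline X_{e_r}}\}$$
*maximizes $\mathbb E[e^{-r\tau}(K-V_\tau)^+\mathbf 1_{\tau<\infty}]$ over all stopping times.*

**Theorem 6.2** ([22], Sections 25, 45 and 46). *For any Lévy process $X$, any $r>0$ and any real $z$,*
$$\mathbb Ee^{z\overline X_{e_r}}=\exp\int_0^\infty e^{-rt}\,\mathbb E\big(e^{zX_t^+}-1\big)\frac{dt}t,\qquad\mathbb E\overline X_{e_r}=\int_0^\infty e^{-rt}\,\mathbb EX_t^+\,\frac{dt}t.$$
*Infinite values are allowed. The second quantity is finite if $\mathbb E|X_1|<\infty$. If $X$ has no positive jumps and its paths are not non-increasing, then $\overline X_{e_r}$ is exponential with parameter $\Phi(r)$, the unique positive root of $\psi=r$.*

**Theorem 6.3** (Kwaśnicki [11], a case of Theorem 1.1). *If $X$ has completely monotone jumps, then $t\mapsto\mathbb Ee^{\underline X_{e_t}}$ is a complete Bernstein function. In particular, unless it is constant, it extends to a holomorphic map of $\mathbb H^+$ into itself.*

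### 6.2 Useful results

**Theorem 6.4** (extended maximum principle; [20], Section 3.6). *Let $h$ be bounded and harmonic on $\mathbb H^+$. If its cluster values at all but finitely many real points lie in $[a,b]$, then $a\le h\le b$.*

A *Stieltjes function* (see [23]) is a function of the form
$$k(z)=\frac\kappa z+\int_{(-\infty,0]}\frac{\rho(du)}{1-uz},\qquad\kappa\ge0,\quad\rho\ge0,\quad\int\frac{\rho(du)}{1+|u|}<\infty.$$
It is holomorphic on $\mathbb C\setminus(-\infty,0]$, and $\kappa=\lim_{z\downarrow0}zk(z)$.

**Lemma 6.5.**

1. *If Stieltjes functions converge pointwise to a finite limit on $(1,\infty)$, then they converge on $(0,\infty)$ to a Stieltjes function.*
2. *Let $Q$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and real on $(0,\infty)$, with $\operatorname{Im}Q\ge0$ on $\mathbb H^+$. Then $(Q(z)-Q(1))/(z-1)$ is a Stieltjes function.*

*Proof.* (1) The measures $\kappa\delta_{-\infty}+\rho(du)/(1+|u|)$ on the compact set $[-\infty,0]$ have bounded mass. So every subsequence has a further subsequence that converges on $(0,\infty)$ to a Stieltjes function. This limit is determined by its values on $(1,\infty)$.

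(2) The Nevanlinna measure $\vartheta$ of $Q$ is carried by $(-\infty,0]$. So the quotient equals $b+\int\frac{\vartheta(dy)}{(z-y)(1-y)}$ with $b\ge0$. Substitute $u=1/y$. $\square$
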